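# How Far Can Time-Varying Pruning Accelerate Training? The Exact Exponent for Noiseless Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying Influence Measurement (TIM) scores training data window by window, and pruning by these scores has been proposed as an automatic curriculum. We determine how much any such curriculum can gain for population gradient descent on noiseless least squares, with Gaussian features and a power-law spectrum. Suppose that the unpruned test loss decays as $T^{-\alpha}$, with $0<\alpha<2$, and that each epoch may drop a fixed fraction of the data. The best loss after $T$ epochs is then $T^{-\alpha^*+o(1)}$, where

$$\alpha^*=\alpha\max\Big\{1,\ \frac{\tan^2(\varphi/2)}{2-\alpha}\Big\}$$

and $\varphi$ is the largest angle through which pruning can turn the whitened gradient. The lower bound also holds for non-degenerate, non-Gaussian features. The matching schedule uses knowledge of the target. In the same model we prove that: 1) static pruning cannot improve the exponent, and neither can thresholding the one-epoch, window-local TIM score with the test-loss query; 2) order $\log T$ windows are necessary for any improvement, and suffice to come arbitrarily close to $\alpha^*$; 3) a schedule that finishes polynomially ahead of unpruned training must first fall polynomially behind it.

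## 1 Introduction

If the influence of an example changes during training, a pruning rule should perhaps change with it. The TIM paper (Anonymous, Appendix F.6) tests this idea. It finds that dropping the lowest-scoring 30% of the data at each epoch converges faster than pruning once, and it proposes the procedure as an adaptive curriculum. We ask how far this acceleration can be improved by other scores, windows or query vectors.

That experiment uses corrupted labels, so it mixes the benefit of removing bad data with the benefit of scheduling good data. We isolate the second effect by taking every label to be correct.

The question has two difficulties. First, the pruned Hessians of different epochs do not commute, so a schedule can move error between eigendirections. Second, the gradients of correctly labeled data shrink with the residual. A schedule that lowers the loss therefore loses some of its ability to steer later epochs. The optimal schedule exploits this by keeping a harmless error alive and using the resulting gradients to fit the slowest directions.

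Our contributions, for population gradient descent on noiseless least squares, are as follows.

- We prove a lower bound on the final loss of every pruning schedule, for non-degenerate features (Theorem 4.2).
- For Gaussian features with a power-law spectrum, we match its exponent using $O(\log T)$ windows (Theorem 4.3). For every fixed pruning fraction, the optimal exponent tends to infinity as $\alpha\to2$, while the static exponent stays below 2.
- We identify what acceleration requires (Section 5). In the Gaussian model, per-epoch TIM with the test-loss query cannot improve the exponent, but the same rule with other queries is optimal.

## 2 Related Works

Earlier work falls into 1) methods that choose data during training, and 2) limits on what data selection can achieve.

TIM builds on influence functions (Koh & Liang, 2017) and SGD-influence (Hara et al., 2019). Its one-step score is the gradient inner product of TracIn (Pruthi et al., 2020). Fan et al. (2026) analyze the one-step gain of score-based selection. Iterative machine teaching (Liu et al., 2017) chooses examples greedily with knowledge of the target. Lessard et al. (2019) treat teaching as optimal control, and find numerically that indirect routes can greatly outperform greedy ones. Their teacher synthesizes inputs and labels, whereas ours can only withhold data.

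Sorscher et al. (2022) study how pruning changes scaling in the number of examples. The closest work on scaling in training time is Zhang & Du (2025). They show that bounded static reweighting cannot flatten the eigenvalue decay. They also describe a faster dynamic oracle, which acts directly on eigenmodes and amplifies the unlearned ones by an unbounded factor. Their analysis does not determine whether a fixed pruning budget allows any gain. We find the exact threshold for a gain, and its size.

Our lower bound uses weighted maximal regularity. Boundedness for power weights is known (Prüss & Simonett, 2004; Auscher & Axelsson, 2011). We need an explicit constant in discrete time, which we obtain by the classical ground-state substitution for Hardy inequalities. Our construction prescribes a trajectory and then fits operators to it, as in the counterexamples of Fackler (2017).

## 3 Preliminaries and Problem Formulation

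**Preliminaries.** Let $z=(z_1,z_2,\dots)$ be random features, orthonormal in $L^2$. Inputs are $x_i=\sqrt{\lambda_i}\,z_i$, labels are $y=\langle c,z\rangle$ with $c\in\ell^2$, and the loss is $\ell=\frac12(\langle\theta,x\rangle-y)^2$. We absorb the constant step size into $H=\operatorname{diag}(\lambda_i)$ and assume $0<\lambda_i\le\frac12$. Training starts at $\theta_0=0$. The residual is $u_t=H^{1/2}\theta_t-c$, and the test mean squared error is $L_t=\|u_t\|^2$.

Fix a budget $\rho\in(0,1)$. A *weight* is a keep-probability $w(z)\in[0,1]$ with $\mathbb Ew\ge1-\rho$. Let $\mathcal W$ be the set of weights. One epoch is the step $\theta_{t+1}=\theta_t-\mathbb E[w_t\nabla\ell]$. As in TIM, removing data leaves the normalization unchanged. Thus

$$u_{t+1}=u_t-HM_{w_t}u_t,\qquad M_w=\mathbb E[w\,zz^\top],\qquad 0\preceq M_w\preceq I.\tag{1}$$

Let $\Pi_\mu$ project onto the coordinates with $\lambda_i\le\mu$. We use the following assumptions.

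- **(A1) Source condition.** For some $\alpha\in(0,2)$, $\|\Pi_\mu u_0\|^2\asymp\mu^\alpha$ on $0<\mu\le1$.
- **(A2) Non-degeneracy.** For some $m>0$, $M_w\succeq mI$ for all $w\in\mathcal W$.
- **(G) Gaussian model.** The $z_i$ are independent standard normals, and $\lambda_i=\lambda_1i^{-\nu}$ with $\nu>1$.

Under (A1), unpruned training has $L_T\asymp T^{-\alpha}$. Assumption (G) implies (A2). Under (G), the target $c_i^2=i^{-1-\alpha\nu}$ satisfies (A1). Implicit constants never depend on time or on the schedule.

**Problem Formulation.** A *schedule* is any sequence $w_0,\dots,w_{T-1}\in\mathcal W$. It may depend on $c$, $H$ and $T$, so schedules include every adaptive scoring rule. A *window* is a maximal run of epochs with the same weight. We seek $L_T^*$, the infimum of $L_T$ over schedules.

The budget enters the answer through

$$\kappa=\cos\varphi=\inf_{w\in\mathcal W,\ u\ne0}\frac{\langle u,M_wu\rangle}{\|u\|\,\|M_wu\|},\qquad \delta=\frac{1-\kappa}{1+\kappa}=\tan^2\frac\varphi2 .$$

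We set $\alpha^*=\alpha\max\{1,\delta/(2-\alpha)\}$. Appendix A shows that $\delta<1$ under (A2). Under (G), it shows that $\delta>0$ and that $\delta\to1$ as $\rho\to1$.

## 4 The Limit of Time-Varying Pruning

### 4.1 Lower Bound for Every Schedule

The final loss is controlled by the accumulated residual $S_T=\sum_{t<T}\|u_t\|$.

**Lemma 4.1.** *Under (A1), every schedule satisfies $L_T\gtrsim S_T^{-2\alpha/(2-\alpha)}$ for $T\ge1$.*

*Proof.* By (A1) and Eq. (1), there is $c_0>0$ such that

$$\|u_T\|\ge\|\Pi_\mu u_0\|-\mu S_T\ge c_0\mu^{\alpha/2}-\mu S_T .$$

Choose $\mu^{1-\alpha/2}=c_0/(2S_T)$. Then $\mu\le1$, because $S_T\ge\|u_0\|\ge c_0$. This gives $\|u_T\|\ge c_0\mu^{\alpha/2}/2$. □

To finish with a small loss, a schedule must make $S_T$ large. Unpruned training has $S_T^2\asymp T^{2-\alpha}$. Appendix B proves that no schedule exceeds $S_T^2=T^{\max\{2-\alpha,\delta\}+o(1)}$, which gives our first theorem.

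**Theorem 4.2 (Lower Bound).** *Assume (A1) and (A2).*

1. *If $\alpha<2-\delta$, every schedule has $L_T\gtrsim T^{-\alpha}$.*
2. *If $\alpha\ge2-\delta$, then for each fixed $\varepsilon>0$, every schedule has $L_T\gtrsim T^{-\alpha^*-\varepsilon}$.*

For $\alpha\le1$, pruning therefore gains at most a constant factor. With Gaussian features and TIM's 30% budget, $\delta<0.134$, so the same conclusion holds for all $\alpha\le1.86$.

### 4.2 A Matching Schedule

**Theorem 4.3 (Attainment).** *Assume (A1) and (G). For each fixed $\varepsilon>0$ and all large $T$, some schedule with $O(\log T)$ windows has $L_T\le T^{-\alpha^*+\varepsilon}$. Consequently,*

$$L_T^*=T^{-\alpha^*+o(1)}.$$

The proof is in Appendix C. For $\alpha>2-\delta$, the schedule has four phases.

1. **Seed.** It inserts a small artificial error.
2. **Sustain.** On geometrically growing windows, it holds the squared norm of that error at order $t^{p-2}$, with $p$ just below $\delta$.
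3. **Cancel.** In one window, it uses the resulting gradients to fit directions that ordinary training cannot reach by time $T$.
4. **Release.** It stops pruning, and the artificial error decays.

## 5 Windows and Queries

### 5.1 Number of Windows

**Theorem 5.1.** *Under (A1) and (A2), there is a constant $C$ such that every schedule with at most $K$ windows satisfies*

$$C^{-K}T^{-\alpha}\le L_T\le C^KT^{-\alpha}.$$

The case $K=1$ covers pruning once by any score, including full-training TIM. Any polynomial gain needs $\Omega(\log T)$ windows, so the count in Theorem 4.3 has optimal order when $\alpha^*-\varepsilon>\alpha$.

### 5.2 Intermediate Loss

**Corollary 5.2.** *Assume (A1), and let $R=\max_{t<T}(1+t)^\alpha L_t$. Then $L_T\gtrsim R^{-\alpha/(2-\alpha)}\,T^{-\alpha}$.*

*Proof.* Insert $S_T\lesssim\sqrt R\,T^{1-\alpha/2}$ into Lemma 4.1. □

A schedule that ends a factor $T^\gamma$ below the unpruned curve must have been a factor $\Omega(T^{\gamma(2-\alpha)/\alpha})$ above it at an earlier epoch.

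### 5.3 Choice of Query Vector

For the window $[t,t+1]$, TIM's window-local score (its Algorithm 4) is proportional to

$$Q_t(z)=\langle q_t,\nabla\ell(z;\theta_t)\rangle=\langle u_t,z\rangle\langle H^{1/2}q_t,z\rangle .$$

We allow any query with $H^{1/2}q_t\in\ell^2$. By *per-epoch TIM* we mean dropping the examples whose score is below a threshold. The threshold may change arbitrarily between epochs, within the budget. The *test-loss query* is the test gradient after a trial unpruned step, $q_t=H^{1/2}(I-H)u_t$.

**Theorem 5.3.** *Assume (A1) and (G).*

1. *With the test-loss query, per-epoch TIM has $L_T\gtrsim T^{-\alpha}$ for all choices of thresholds.*
2. *With suitable queries and thresholds, per-epoch TIM reproduces the trajectory of any schedule. In particular, it attains the exponent $\alpha^*$.*

TIM's Definition 4.1 also includes influence carried in from before the window. Part 1 does not address that variant, although Theorem 4.2 applies to it. Appendix D proves Theorems 5.1 and 5.3.

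Table 1: Supremum of the achievable exponents under (A1) and (G).

| Schedules | Exponent |
|---|---|
| Static, or $o(\log T)$ windows | $\alpha$ |
| Loss always at most a constant times the unpruned loss | $\alpha$ |
| Per-epoch TIM, test-loss query | $\alpha$ |
| Per-epoch TIM, arbitrary queries | $\alpha^*$ |
| $O(\log T)$ windows | $\alpha^*$ |
| All schedules | $\alpha^*$ |

## 6 Conclusion

For population gradient descent on noiseless Gaussian least squares under (A1) and (G), time-varying pruning improves the convergence exponent exactly when $\alpha>2-\delta$. The improvement needs logarithmically many windows and a period of worse test loss.

The optimal schedule knows the target and the horizon, so it serves as a benchmark for practical rules. We have not treated label noise, mini-batch noise or feature learning. In particular, our results do not contradict the gains that TIM reports on corrupted data.

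## References

Anonymous. How data influence changes in training? Time-varying influence measurement. Manuscript under review.

P. Auscher and A. Axelsson. Remarks on maximal regularity. In *Parabolic Problems*, 2011. arXiv:0912.4482.

S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. *Ann. Inst. H. Poincaré C*, 2017.

S. Fan, A. Abdollahpoorrostam, and M. Jaggi. OptiSelect: How does the optimizer shape data curriculum? arXiv:2610.03432, 2026.

I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS*, 1952.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

L. Lessard, X. Zhang, and X. Zhu. An optimal control approach to sequential machine teaching. *AISTATS*, 2019.

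W. Liu et al. Iterative machine teaching. *ICML*, 2017.

J. Prüss and G. Simonett. Maximal regularity for evolution equations in weighted $L_p$-spaces. *Archiv der Mathematik*, 2004.

G. Pruthi, F. Liu, S. Kale, and M. Sundararajan. Estimating training data influence by tracing gradient descent. *NeurIPS*, 2020.

B. Sorscher et al. Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*, 2022.

Y. Zhang and L. Du. Data curation through the lens of spectral dynamics: static limits, dynamic acceleration, and practical oracles. arXiv:2512.02409, 2025.

## A Basic Estimates

Fix $a\in(0,1]$. Summing (A1) over dyadic bands of eigenvalues gives, for $t\ge0$ and $0<\mu\le1$,

$$\|(I-aH)^tu_0\|^2\asymp(1+t)^{-\alpha},\qquad \|H(I-aH)^tu_0\|^2\lesssim(1+t)^{-\alpha-2},\tag{2}$$

$$\|H^{-1}(I-\Pi_\mu)u_0\|^2\lesssim\mu^{\alpha-2},\qquad \|H^{-1/2}\Pi_\mu u_0\|^2\lesssim\mu^{\alpha-1}\ \text{ if }\alpha>1.\tag{3}$$

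The lower bound in Eq. (2) uses only the coordinates with $\lambda_i\le1/(1+t)$.

Under (A2), each $M=M_w$ satisfies $(I-M)(M-mI)\succeq0$. This gives Kantorovich's inequality,

$$(1+m)\langle u,Mu\rangle\ge\|Mu\|^2+m\|u\|^2\ge2\sqrt m\,\|u\|\|Mu\|.$$

Hence $\delta\le(1-\sqrt m)^2/(1+\sqrt m)^2<1$.

Under (G), $\mathbb E[wz_1^2]$ is smallest when the largest values of $|z_1|$ are dropped. By rotation invariance, (A2) holds with

$$m=\mathbb E\big[z_1^2\,\mathbf 1\{|z_1|\le\Phi^{-1}(1-\rho/2)\}\big],$$

where $\Phi$ is the normal distribution function. For $\rho=0.3$ this is $0.2167$ to four places, which gives $\delta<0.134$.

The weight $w=1-\rho\mathbf 1\{z_1z_2<0\}$ has $\mathbb E[wz_1z_2]>0$, so $\delta>0$. For any $s>0$, the function $w=\mathbf 1\{0<z_1\operatorname{sign}z_2<s\}$ is a weight once $\rho$ is close to 1. It satisfies $\mathbb E[wz_1z_2]\ge s^{-1}\sqrt{2/\pi}\;\mathbb E[wz_1^2]$. Hence $\delta\to1$ as $\rho\to1$.

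## B Proof of the Lower Bound

**Lemma B.1.** *Let $k\in(0,1)$, $\beta=2k/(1+k)$ and $C>1/(1-k^2)$. There is $s_0>0$ with the following property. Take any $\lambda,a_t\in(0,1]$ and real $v_t$, and define*

$$d_0=0,\quad d_{t+1}=(1-a_t\lambda)d_t+a_t\lambda v_t,\quad s_{t+1}=s_t+a_t,\quad W_t=a_ts_{t+1}^\beta .$$

*Then $\sum_{t<T}W_td_t^2\le C\sum_{t<T}W_tv_t^2$ for every $T$.*

*Proof.* **Step 1: A continuous inequality.** Since $k(2-\beta)=\beta$, expansion verifies the identity

$$s^\beta\big[(D'+D)^2-(1-k^2)D^2\big]=s^\beta\Big(D'+kD-\frac{1-\beta}{s}D\Big)^2+\frac{d}{ds}\Big[s^\beta\Big(1-k+\frac{1-\beta}s\Big)D^2\Big].$$

Let $F=|v_t|$ on $[s_t,s_{t+1})$, and let $D$ solve $D'=\lambda(F-D)$ with $D(s_0)=0$. Integrate the identity in the variable $\lambda s$. The boundary term is zero at the start and nonnegative at the end, so

$$(1-k^2)\int_{s_0}^{s_T}s^\beta D^2\,ds\le\int_{s_0}^{s_T}s^\beta F^2\,ds\le\sum_{t<T}W_tv_t^2 .$$

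**Step 2: Small $\lambda$.** For $s\in[s_t,s_{t+1}]$,

$$|d_t|\le\sum_{j<t}a_j\lambda|v_j|e^{-\lambda(s_t-s_{j+1})}\le e^{2\lambda}\int_{s_0}^s\lambda e^{-\lambda(s-\sigma)}F(\sigma)\,d\sigma=e^{2\lambda}D(s).$$

Also $s_{t+1}^\beta\le(1+1/s_0)s^\beta$. Step 1 therefore gives the claim with constant $(1+1/s_0)e^{4\lambda}/(1-k^2)$. This is at most $C$ for $\lambda\le\lambda_0$, if $\lambda_0$ is small and $s_0$ is large.

**Step 3: Large $\lambda$.** Convexity gives $d_{t+1}^2-d_t^2\le a_t\lambda(v_t^2-d_t^2)$. Multiply by $s_{t+1}^\beta/\lambda$ and sum by parts. Since $s_{t+1}^\beta-s_t^\beta\le W_t/s_0$,

$$\sum_{t<T}W_t(v_t^2-d_t^2)\ge-\frac1{\lambda s_0}\sum_{t<T}W_td_t^2 .$$

As $C>1$, enlarging $s_0$ proves the claim for all $\lambda>\lambda_0$. □

*Proof of Theorem 4.2.* **Step 1: Decomposing an epoch.** Let $u\ne0$ and $g=M_wu$. Set $a=\min\{1,\|g\|/(\kappa\|u\|)\}$, which lies in $[m,1]$. Then

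$$\|g\|^2+\kappa^2a^2\|u\|^2\le2\|g\|^2\le2a\langle u,g\rangle .$$

The last inequality follows from the definition of $\kappa$ if $a<1$, and from $M_w^2\preceq M_w$ if $a=1$. Rearranging gives $\|g-au\|^2\le(1-\kappa^2)a^2\|u\|^2$. So every schedule satisfies

$$u_{t+1}=(I-a_tH)u_t+a_tHv_t,\qquad a_t\in[m,1],\qquad\|v_t\|^2\le(1-\kappa^2)\|u_t\|^2 .$$

**Step 2: Absorbing the perturbation.** Fix $p\in(\delta,1)$ and put $k=(1-p)/(1+p)$. Then $k<\kappa$ and $\beta=1-p$. Choose $C>1/(1-k^2)$ with $C(1-\kappa^2)<1$.

Write $u_t=f_t+d_t$, where $f_t=\prod_{j<t}(I-a_jH)u_0$, and let $\|u\|_W^2=\sum_{t<T}W_t\|u_t\|^2$. Lemma B.1, applied to each coordinate of $d_t$, gives

$$\|u\|_W\le\|f\|_W+\sqrt{C(1-\kappa^2)}\,\|u\|_W .$$

Hence $\|u\|_W\lesssim\|f\|_W$.

**Step 3: Final bound.** We have $W_t\asymp(1+t)^{1-p}$ and $\|f_t\|\le\|(I-mH)^tu_0\|$. Cauchy–Schwarz and Eq. (2) give

$$S_T^2\le\|u\|_W^2\sum_{t<T}W_t^{-1}\lesssim T^p\sum_{t<T}(1+t)^{1-p-\alpha}.$$

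If $\alpha<2-\delta$, choose $p<2-\alpha$ to obtain $S_T^2\lesssim T^{2-\alpha}$. Otherwise the last sum is bounded, and $S_T^2\lesssim T^p$ for every $p\in(\delta,1)$. Lemma 4.1 completes both cases. □

## C Proof of Attainment

Assume (A1) and (G). Call $g$ *achievable at $u$* if $g=M_wu$ for some $w\in\mathcal W$.

### C.1 Steering One Epoch

**Lemma C.1.** *For each $k\in(\kappa,1)$ there are $a\in(0,k^2]$ and $\zeta>0$ with the following property. Put $B=a\sqrt{1-k^2}/k$ and*

$$\mathcal D(u)=\{au+v:\ v\perp u,\ \|v\|\le B\|u\|\}.$$

*For every $u\ne0$, every $g$ within distance $\zeta\|u\|$ of $\mathcal D(u)$ is achievable at $u$.*

*Proof.* Let $O\subset\mathbb R^2$ be the set of pairs $(\mathbb Ewz_1^2,\mathbb Ewz_1z_2)$, over weights depending only on $(z_1,z_2)$. It is convex and symmetric in its second coordinate. By rotation invariance, $a'u+B'\|u\|e$ is achievable whenever $(a',B')\in O$ and $e\perp u$ is a unit vector.

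Some weight turns some vector through an angle whose cosine is below $k$. Condition that weight on the two Gaussian coordinates in the plane of the turn. This produces $(a,B_1)\in O$ with $B_1/a>\sqrt{1-k^2}/k$. The set $O$ also contains $(1,0)$ and $(1-\rho,0)$, so it has nonempty interior. After a small perturbation, we may assume that $(a,B_1)$ is interior.

The compact segment $\{a\}\times[-B,B]$ then lies in the interior, so $O$ contains a $\zeta$-neighborhood of it. Finally, $M_w^2\preceq M_w$ gives $a^2+B^2\le a$, that is, $a\le k^2$. □

### C.2 Steering One Window

**Lemma C.2.** *Let $u'=u-hH\bar g$, where $h\ge1$ is an integer and $\bar g\in\ell^2$. Suppose that every $g$ with $\|g-\bar g\|\le\|u-u'\|$ is achievable at $u$. Then a single weight $w$ satisfies $(I-HM_w)^hu=u'$.*

*Proof.* On $[0,\frac12]$, let $\psi(x)=h^{-1}\sum_{j<h}(1-x)^j$. Since $(1-x)^h\le1/(1+hx)$, we have $1/(1+hx)\le\psi(x)\le1$. Thus $1/\psi(x)=1+hx\chi(x)$ for a continuous $\chi$ with values in $[0,1]$.

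For $M=M_w$, telescoping gives $u-(I-HM)^hu=hH\psi(MH)Mu$. It therefore suffices to solve $M_wu=F(w)$, where

$$F(w)=\psi(MH)^{-1}\bar g=\bar g+M^{1/2}\chi(M^{1/2}HM^{1/2})M^{1/2}(u-u').$$

This formula gives $\|F(w)-\bar g\|\le\|u-u'\|$. So the set $\{w'\in\mathcal W:M_{w'}u=F(w)\}$ is nonempty and convex.

Give $\mathcal W\subset L^\infty$ the weak-* topology, in which it is compact. The map $w\mapsto M_w$ is continuous into the weak operator topology. Since $H$ is compact, $w\mapsto H^{1/2}M_wH^{1/2}$ is continuous in norm. The equivalent formula

$$F(w)=\bar g+hMH^{1/2}\chi(H^{1/2}MH^{1/2})H^{1/2}\bar g$$

shows that $F$ is continuous into $\ell^2$ with its weak topology. Hence the correspondence $w\mapsto\{w':M_{w'}u=F(w)\}$ has closed graph.

By the Kakutani–Fan–Glicksberg theorem (Glicksberg, 1952), a closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. This fixed point is the required weight. □

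### C.3 Proof of Theorem 4.3

If $\alpha\le2-\delta$, use no pruning. Otherwise fix $p\in(2-\alpha,\delta)$ and put $k=(1-p)/(1+p)$, so that $k>\kappa$. Take $a,B,\zeta$ from Lemma C.1, and set $A=a/k<1$.

**Step 1: The artificial error.** For signs $\sigma_i$ chosen below, define

$$\xi_i=\sigma_i\lambda_i^{1+p/2}/\sqrt i,\qquad d_t=t^p(I-AH)^t\xi,\qquad \gamma_t=Ad_t-\frac ptH^{-1}d_t .$$

For $j\ge-2$, a Riemann sum in the variable $i/t^{1/\nu}$ gives

$$\langle d_t,H^jd_t\rangle=t^{2p}\sum_i\frac{\lambda_i^{p+2+j}(1-A\lambda_i)^{2t}}{i}\sim\frac{t^{2p}\,\Gamma(p+2+j)}{\nu\,(2At)^{p+2+j}} .$$

In particular,

$$\|d_t\|\asymp t^{p/2-1},\qquad\|H^{\pm1}d_t\|\asymp t^{\mp1}\|d_t\|.\tag{4}$$

The same formula gives

$$\frac{\langle\gamma_t,d_t\rangle}{\|d_t\|^2}\to A\Big(1-\frac{2p}{p+1}\Big)=a,\qquad \frac{\|\gamma_t\|^2}{\|d_t\|^2}\to A^2\Big(1-\frac{4p}{p+1}+\frac{4p^2}{p(p+1)}\Big)=A^2 .$$

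Put $v_t=\gamma_t-ad_t$. Since $A^2-a^2=B^2$,

$$\langle v_t,d_t\rangle=o(\|d_t\|^2),\qquad\|v_t\|=(B+o(1))\|d_t\|.\tag{5}$$

**Step 2: Choosing the signs.** Let $f_t=(I-aH)^tu_0$. Substitute $1/i=(\lambda_i/\lambda_1)^{1/\nu}$ and maximize over $\lambda_i$. This shows that every coordinate of $d_t$ and of $v_t$ is $O(t^{-1/(2\nu)}\|d_t\|)$.

Take independent uniform signs. By Hoeffding's inequality, each of $|\langle f_t,d_t\rangle|$ and $|\langle f_t,v_t\rangle|$ exceeds $t^{-1/(4\nu)}\|f_t\|\|d_t\|$ with probability at most $2\exp(-\Omega(t^{1/(2\nu)}))$. By Borel–Cantelli, we can fix signs for which both are $o(\|f_t\|\|d_t\|)$.

Define the reference trajectory $r_t=f_t+\varepsilon_0d_t$. Together with Eq. (5), this choice of signs gives, uniformly in $\varepsilon_0>0$,

$$\|r_t\|^2\sim\|f_t\|^2+\varepsilon_0^2\|d_t\|^2,\qquad \operatorname{dist}\big(ar_t+\varepsilon_0v_t,\ \mathcal D(r_t)\big)=o(\|r_t\|).\tag{6}$$

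**Step 3: Following the reference across a window.** For $1\le h\le t$, put $\bar g=H^{-1}(r_t-r_{t+h})/h$. In a coordinate with eigenvalue $\lambda$, write $x=h/t$ and $y=h\lambda$. Then

$$1-(1-a\lambda)^h=ay+O(y^2),\qquad 1-(1+x)^p(1-A\lambda)^h=Ay-px+O(x^2+y^2).$$

The two left-hand sides are also $O(y)$ and $O(x+y)$, respectively. Since $ar_t+\varepsilon_0v_t=af_t+\varepsilon_0\gamma_t$, Eqs. (2), (4) and (6) give

$$\begin{aligned}\|\bar g-ar_t-\varepsilon_0v_t\|+\|r_t-r_{t+h}\|&\lesssim h\|Hf_t\|+\varepsilon_0\Big(h\|Hd_t\|+\frac ht\|d_t\|+\frac h{t^2}\|H^{-1}d_t\|\Big)\\&\lesssim\frac ht\|r_t\|.\end{aligned}$$

We can therefore fix $\omega\in(0,1)$ and an integer $t_0\ge2/\omega$, independently of $\varepsilon_0$, such that

$$\operatorname{dist}(\bar g,\mathcal D(r_t))+\|r_t-r_{t+h}\|\le\frac\zeta2\|r_t\|\qquad(t\ge t_0,\ 1\le h\le\omega t).\tag{7}$$

By Lemmas C.1 and C.2, one window then takes $r_t$ exactly to $r_{t+h}$.

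**Step 4: Seed and sustain.** For $t<t_0-1$, use the achievable vector $af_t$, so that $u_{t_0-1}=f_{t_0-1}$. In the next epoch use $af_{t_0-1}-\varepsilon_0H^{-1}d_{t_0}$. This is achievable once the constant $\varepsilon_0$ is small enough, and it gives $u_{t_0}=r_{t_0}$.

Now follow the reference through the times $t_{j+1}=t_j+\lfloor\omega t_j\rfloor$. Let $\tau$ be the last of these times below $T/\log^2T$, and let $\tau'$ be the next. Then $\tau'-\tau\asymp\tau\asymp T/\log^2T$. Reaching $\tau$ takes $O(\log T)$ windows.

**Step 5: Cancel.** Put $\mu=(\log T)^{3/2}/T$, and define $\mu_0$ by $\mu_0^{\alpha-2}=\tau^p/\log T$. Let

$$\Delta=\varepsilon_0\Pi_\mu d_{\tau'}+\Pi_\mu(I-\Pi_{\mu_0})f_{\tau'} .$$

We have $\sum_{\lambda_i\le\mu}\lambda_i^p/i\lesssim\mu^p$ and $\mu\tau\to0$. With Eq. (3), this gives

$$\|H^{-1}\Delta\|^2\lesssim\tau^{2p}\mu^p+\mu_0^{\alpha-2}=o(\tau^p).$$

Moreover, $\|\Delta\|\le\mu\|H^{-1}\Delta\|$ and $\|r_\tau\|\gtrsim\tau^{p/2-1}$. Hence both $\|H^{-1}\Delta\|/(\tau'-\tau)$ and $\|\Delta\|$ are $o(\|r_\tau\|)$. For large $T$, the slack in Eq. (7) lets one window take $r_\tau$ exactly to $u_{\tau'}=r_{\tau'}-\Delta$.

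**Step 6: Release.** Use $w\equiv1$ for the remaining epochs, of which there are at least $T/2$. The component $\Pi_\mu u_{\tau'}=\Pi_\mu\Pi_{\mu_0}f_{\tau'}$ has squared norm $O(\mu_0^\alpha)$. The other component is bounded, and its squared norm is multiplied by at most $e^{-\mu T}$. Therefore

$$L_T\lesssim\mu_0^\alpha+e^{-(\log T)^{3/2}}\le T^{-\alpha p/(2-\alpha)}(\log T)^{O(1)} .$$

Taking $p$ close to $\delta$ proves the upper bound. Theorem 4.2 supplies the matching lower bound. □

**Remark C.3 (Finite datasets).** For $\alpha>2-\delta$, the construction also works on $N\ge T^{4+\alpha^*}$ independent samples. In each window, keep each sample with probability $w(z)$.

Here $\alpha>1$, so the parameter error $H^{-1/2}u_0$ lies in $\ell^2$. The empirical pruned Hessian has mean $\mathbb E[wxx^\top]$, and its mean squared Hilbert–Schmidt error is at most $\mathbb E\|x\|^4/N$. With probability $1-O(1/T)$, every window has Hessian error at most $T/\sqrt N$ and drops at most a fraction $\rho+o(1)$. The empirical and population updates are then both non-expansive, so their final parameters differ by $O(T^2/\sqrt N)$. The test loss remains $O(T^{-\alpha^*+\varepsilon})$.

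## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Consider a window of length $h$ with operator $M$. Put $J=M^{1/2}HM^{1/2}$ and $P=(I-HM)^h$. Then

$$P=M^{-1/2}(I-J)^hM^{1/2},\qquad PH=HP^\top=M^{-1/2}(I-J)^hJM^{-1/2}.$$

Hence $\|P\|\le m^{-1/2}$ and $\|PH\|\le1/(mh)$.

For $t\ge1$, Eq. (3) lets us write $u_0=\Pi_{1/t}u_0+Hb$ with $\|b\|\lesssim t^{1-\alpha/2}$. The first $t$ epochs contain at most $K$ windows, one of which has length at least $t/K$. Use $PH=HP^\top$ to move $H$ next to that window. This gives

$$\|u_t\|\lesssim Km^{-(K+1)/2}\,t^{-\alpha/2}.$$

Setting $t=T$ proves the upper bound. Summing over $t$ and applying Lemma 4.1 proves the lower bound. □

### D.2 Proof of Theorem 5.3, Part 1

Theorem 4.2 covers $\alpha\le1$, so assume $\alpha>1$. Let $Y_t=\|H^{-1/2}u_t\|^2$, which is finite by Eqs. (1) and (3). With $g_t=M_{w_t}u_t$, the inequality $\|g_t\|^2\le\langle u_t,g_t\rangle$ gives

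$$Y_{t+1}=Y_t-2\langle u_t,g_t\rangle+\langle g_t,Hg_t\rangle\le Y_t-mL_t .\tag{8}$$

**Step 1: The form of one epoch.** Drop the index $t$. Let $b=H(I-H)u$, and let hats denote unit vectors. Let $e_\pm$ be the orthonormal vectors along $\hat u\pm\hat b$, and put $z_\pm=\langle e_\pm,z\rangle$. The score has the form $c_+z_+^2-c_-z_-^2$ with $c_\pm\ge0$.

The weight is therefore even in each of $z_\pm$, nondecreasing in $z_+^2$, and nonincreasing in $z_-^2$. By symmetry, $M_we_\pm=m_\pm e_\pm$. By Chebyshev's association inequality, $m_+\ge\mathbb Ew\ge m_-$. Thus

$$M_wu=Au+Gb,\qquad A=\frac{m_++m_-}2\in[0,1],\qquad G=\frac{m_+-m_-}{2}\,\frac{\|u\|}{\|b\|}\ge0 .$$

If $b$ is parallel to $u$, the same form holds with $G=0$.

We have $\|b\|\ge\|Hu\|/2$ and $\|u\|^4\le Y\langle u,Hu\rangle\le Y\|u\|\|Hu\|$. It follows that $G\le Y/L$. So coordinate $i$ is multiplied by

$$1-A_t\lambda_i-G_t\lambda_i^2(1-\lambda_i),\qquad 0\le A_t\le1,\quad0\le G_t\le Y_t/L_t .\tag{9}$$

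**Step 2: Slow coordinates are never amplified.** By Eq. (3), choose $C_1$ with $\|H^{-1/2}\Pi_\mu u_0\|^2\le C_1\mu^{\alpha-1}$. Define $\mu_t$ by $Y_t=2C_1\mu_t^{\alpha-1}$, and enlarge $C_1$ so that $\mu_0\le1/3$. By Eq. (8), $\mu_t$ is nonincreasing.

We claim that $|u_{t,i}|\le|u_{0,i}|$ whenever $\lambda_i\le\mu_t$. This is clear at $t=0$. If it holds at time $t$, then $Y_t\le Y_t/2+L_t/\mu_t$, so

$$L_t\ge\mu_tY_t/2 .\tag{10}$$

Hence $G_t\le2/\mu_t$. For $\lambda_i\le\mu_t$, the multiplier in Eq. (9) lies in $[1-3\mu_t,1]\subset[0,1]$. This proves the claim at time $t+1$.

**Step 3: Final bound.** Eqs. (8) and (10), with $\alpha-1<1$, give $\mu_{t+1}\le\mu_t(1-m\mu_t/2)$. Thus $1/\mu_{t+1}\ge1/\mu_t+m/2$, and $Y_t\lesssim(1+t)^{1-\alpha}$. By Eq. (8) and Cauchy–Schwarz,

$$\sum_{n\le t<\min\{2n,T\}}\|u_t\|\le\sqrt{nY_n/m}\lesssim n^{1-\alpha/2}.$$

Summing over dyadic $n$ gives $S_T\lesssim T^{1-\alpha/2}$. Lemma 4.1 completes the proof. □

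### D.3 Proof of Theorem 5.3, Part 2

We use a Neyman–Pearson argument. Let $g$ be achievable at $u\ne0$. Choose a unit vector $e\perp u$ with $g\in\operatorname{span}(u,e)$. Put $Z_1=\langle\hat u,z\rangle$ and $Z_2=\langle e,z\rangle$. The set

$$\big\{(\mathbb Ew,\ \mathbb EwZ_1^2,\ \mathbb EwZ_1Z_2):\ w=w(Z_1,Z_2)\in[0,1]\big\}$$

is compact and convex, and the last two coordinates determine $M_wu$.

Among the points that yield $g$, take one with the largest first coordinate. It respects the budget, because conditioning the original weight on $(Z_1,Z_2)$ gives one of the candidates. It is a boundary point, so its weight maximizes

$$\mathbb E\big[w\,\big(n_0+Z_1(n_1Z_1+n_2Z_2)\big)\big]$$

for some $(n_0,n_1,n_2)\ne0$. A nonzero polynomial in $(Z_1,Z_2)$ vanishes with probability zero. Hence, almost surely,

$$w=\mathbf 1\{Z_1(n_1Z_1+n_2Z_2)\ge-n_0\}.$$

This is per-epoch TIM with threshold $-n_0$ and query given by $H^{1/2}q=(n_1\hat u+n_2e)/\|u\|$. Applying the argument at every epoch reproduces the given trajectory. □
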